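# Optimal and Exact Computation of the Multi-Dimensional Kolmogorov-Smirnov Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobs, Namjoo, and Phillips showed that in at most 4 dimensions the Kolmogorov-Smirnov distance can be approximated, up to sampling error, in near-linear time. We strengthen this in two ways. First, we remove every factor of $\log(1/\varepsilon)$ from their runtime, in every fixed dimension $d$. For $d\le4$ this gives the optimal bound $\Theta(\varepsilon^{-2}\log(1/\delta))$. Second, we show that the distance between two iid samples of size $n$ can be computed *exactly* in about the time needed to approximate it. This takes $\tilde O(n)$ time for all distributions when $d\le3$. When $d\ge4$ it takes $\tilde O(n^{d/4})$ time for all distributions with bounded density relative to a product measure. The previous exact bound was $\tilde O(n^{d/2})$. Finally, we derive a linear-time two-sample test in every fixed dimension.

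## 1 Introduction

This paper studies how quickly one can compute the multi-dimensional Kolmogorov-Smirnov distance (dKS). The distance depends only on the order of the data along each axis, so it suits data whose coordinates have unrelated units.

The best exact algorithm we know of takes about $n^{d/2}$ time on $n$ points. Jacobs, Namjoo, and Phillips [JNP25] reduced this to $\tilde O(n+n^{d/4})$ by accepting an error of order $1/\sqrt n$. When the two distributions agree, however, the statistic itself is of that order. We show that on sampled data this compromise can largely be avoided, because sampling noise isolates the maximizing rectangle.

### 1.1 The Distance and the Model

Fix a constant $d\ge2$ and let $D=\max\{d,4\}$. Hidden constants may depend on $d$, and $\tilde O$ hides polylogarithmic factors. Write $x\preceq z$ if $x_j\le z_j$ for all $j$, and $x\prec z$ if all these inequalities are strict. Write $\vee$ for coordinatewise maximum.

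Each $z\in[-\infty,\infty)^d$ defines a *dominating rectangle* $R_z=\{x\mid x\preceq z\}$. With $F_\mu(z)=\mu(R_z)$, the distance is
$$\mathsf{dKS}(\mu,\nu)=\sup_z|F_\mu(z)-F_\nu(z)|.$$
For samples $P,Q$, the value $\mathsf{dKS}(P,Q)$ is the distance between their empirical distributions. For a point set $X$ with weights $w$ (by default 1), let $F_X(z)=\sum_{x\in X\cap R_z}w(x)$. Point sets may have repeated points.

We use the *computational-statistical runtime* model of [JNP25], in which drawing a sample takes $O(1)$ time. Our algorithms touch coordinates only through comparisons.

Call $\mu$ *$\Lambda$-smooth* if $\mu\le\Lambda\pi$ for some product probability measure $\pi$. This property does not depend on the units of the axes. It holds, with some constant $\Lambda$, for every bounded density with bounded support and every finite mixture of nondegenerate Gaussians. Our algorithms know neither $\pi$ nor $\Lambda$.

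### 1.2 New Bounds for dKS

We prove the following, where $n_\varepsilon=\varepsilon^{-2}\log(1/\delta)$.

- For all distributions, $\mathsf{dKS}(\mu,\nu)$ can be estimated within $\varepsilon$, with probability $1-\delta$, in $O((\varepsilon^{-2}+\varepsilon^{-d/2})\log(1/\delta))$ time. This is optimal for $d\le4$ (Theorem 5).
- There is an algorithm that returns $\mathsf{dKS}(P,Q)$ exactly on every input. On iid samples, with probability $0.99$, it takes $\tilde O(n^{\lfloor d/2\rfloor})$ time for all distributions, and $\tilde O(n+n^{d/4})$ time for $O(1)$-smooth ones (Theorem 9).
- In every fixed dimension, $\mu=\nu$ can be tested against $\mathsf{dKS}(\mu,\nu)\ge\varepsilon$ in $O(n_\varepsilon)$ time (Theorem 12).

| Task | Setting | Previous | This paper |
|---|---|---|---|
| Estimate | $d=2$ | $O(n_\varepsilon\log\frac1\varepsilon)$ | $\Theta(n_\varepsilon)$ |
| Estimate | $d=3$ | $O(n_\varepsilon\log^3\frac1\varepsilon)$ | $\Theta(n_\varepsilon)$ |
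| Estimate | $d=4$ | $O(n_\varepsilon\log^{21+o(1)}\frac1\varepsilon)$ | $\Theta(n_\varepsilon)$ |
| Estimate | $d\ge5$ | $O(\varepsilon^{-d/2}\log^{d^2+5+o(1)}\frac1\varepsilon\cdot\log\frac1\delta)$ | $O(\varepsilon^{-d/2}\log\frac1\delta)$ |
| Exact | $d=3$ | $\tilde O(n^{3/2})$ | $\tilde O(n)$ |
| Exact | $d=4$, smooth | $\tilde O(n^2)$ | $\tilde O(n)$ |
| Exact | $d\ge5$, smooth | $\tilde O(n^{d/2})$ | $\tilde O(n^{d/4})$ |

*Table 1. The earlier estimation bounds are from [JNP25]. The earlier exact bounds are worst-case bounds from [Cha13]; we know of no better ones for iid samples.*

## 2 Historical Context and Sampling Bounds

### 2.1 Other Algorithms and Related Ideas

Xiao [Xia17] evaluates a multi-dimensional KS statistic in $O(n^d)$ time. As [JNP25] observe, dKS is a weighted depth problem for boxes, so Chan's algorithm [Cha13] computes it in $\tilde O(n^{d/2})$ time. Their approximation draws a sample, compresses it by low-discrepancy halving, and then calls Chan's algorithm.

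Our estimator keeps these ingredients but halves *inside* Chan's recursion. It also replaces plain sampling by multilevel Monte Carlo [Hei01]. A related multi-scale use of samples appears in the one-dimensional streaming test of Lebeda and Tětek [LT24].

The principle that noise isolates an optimum goes back to Mulmuley, Vazirani, and Vazirani [MVV87]. Beier and Vöcking [BV06] used it to obtain exact solutions by increasing precision. Grill, Valko, and Munos [GVM18] maximize a Brownian path by branch and bound, and Belloni, Fang, and Shen [BFS24] bound the chance that two Gaussian maxima nearly tie. We need an isolation bound for discrete samples, with arbitrary mean, at every scale. Its proof uses integration by parts for Gibbs measures, as in spin glass theory [Cht14], and random Fourier features [RR07].

Our search uses cells defined by random subsamples, in the manner of Clarkson and Shor [CS89]. These are related to maximal empty orthants. A set of $m$ points has $O(m^{\lfloor d/2\rfloor})$ of those [KRSV08], and polylogarithmically many in expectation if it is uniformly random [DJ13]. We prove an intermediate bound, $\tilde O(m^{d/4})$ for $d\ge4$, from only an upper bound on the density.

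### 2.2 Rectangular Range Spaces; Sampling and Halving

We apply the following standard bound to Boolean combinations of $O(1)$ boxes.

**Lemma 1** (relative sampling error, see [LLS01]). *Consider a range space of constant VC-dimension and a set $X$ of $N\ge2$ iid points from $\mu$. With probability at least $1-N^{-2}$, every range $S$ satisfies*
$$\big||X\cap S|-N\mu(S)\big|=O\big(\sqrt{N\mu(S)\log N}+\log N\big).$$

We also use the self-balancing walk of Alweiss, Liu, and Sawhney [ALS21, Theorem 1.1]. Given $N$ vectors in $\mathbb R^M$ of Euclidean norm at most 1, with probability at least $1/2$ it finds signs whose signed sum has $\ell_\infty$ norm $O(\log(2NM))$. Its time is linear in the number of nonzero entries.

As they note, this applies to boxes. Replace the coordinates of $N$ points by ranks, breaking ties arbitrarily. Each point lies in $O(\log^dN)$ dyadic boxes, and each dominating rectangle is a disjoint union of $O(\log^dN)$ of them. Run the walk on the normalized incidence vectors, multiplied by the weights. Check the result and repeat until it succeeds. This gives the following.

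**Lemma 2** (halving). *In expected $\tilde O(N)$ time, $N$ points with weights $\pm1$ can be split into parts $X^+,X^-$ with $\|F_{X^+}-F_{X^-}\|_\infty=O(\log^{O(1)}(N+2))$.*

Thus *either* part, with its weights doubled, approximates the whole set with this error.

## 3 Estimating the d-Dimensional Kolmogorov-Smirnov Distance

### 3.1 Sketching in Linear Time

We cannot afford to sort $n$ samples. Instead we use many samples at coarse resolutions and few at fine ones.

Let $n$ exceed a large constant, and set $L=\lfloor(\log_2n)/(2d)\rfloor$. Draw a pilot sample of size $C4^L$ and sort it along each axis. For a large integer $C$, the Dvoretzky-Kiefer-Wolfowitz inequality shows that, with probability $0.999$, all its marginal distribution functions have error at most $2^{-L-1}$.

For $0\le\ell\le L$, let $G_\ell$ be the grid whose values on each axis are $-\infty$ and the pilot's $i/2^\ell$-quantiles, $1\le i<2^\ell$. These grids are nested, and $|G_\ell|\le2^{d\ell}\le\sqrt n$. Each open gap on an axis of $G_\ell$ has $\mu$-mass at most $2^{1-\ell}$. So if $z^\ell$ is $z$ rounded down to $G_\ell$, then $R_{z^0}$ has mass zero and
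$$\mu(R_z\setminus R_{z^\ell})\le2d\,2^{-\ell}.$$

Let $\mu_\ell$ be the empirical measure of $n_\ell=\lceil n2^{-\ell/2}\rceil$ fresh samples. Let $\mu_*$ be that of one more fresh sample $X$, of size $N=n_L$. Define
$$\hat F(z)=\sum_{\ell=1}^L\mu_\ell(R_{z^\ell}\setminus R_{z^{\ell-1}})+\mu_*(R_z\setminus R_{z^L}).$$

Term $\ell$ involves at most $2^{d\ell}$ sets, each of mass $O(2^{-\ell})$. By Bernstein's inequality and a union bound, with probability $1-2^{-\ell}/1000$ its error is everywhere
$$O\big(\sqrt{\ell2^{-\ell}/n_\ell}+\ell/n_\ell\big)=O\big(\sqrt\ell\,2^{-\ell/4}/\sqrt n+\ell2^{\ell/2}/n\big).$$
These errors sum to $O(1/\sqrt n)$. By Lemma 1, the last term has error $O(2^{-L/4}\sqrt{(\log n)/n}+(\log n)/N)$, which is also $O(1/\sqrt n)$.

Locating a sample in $G_\ell$ takes $O(\ell)$ comparisons, and $\sum_\ell\ell n_\ell=O(n)$. The function $\hat F-F_X/N$ depends only on $z^L$, and prefix sums tabulate it on $G_L$ in a further $O(L\sqrt n)$ time. Taking differences along each axis writes it as $F_H$, for a weighted set $H\subseteq G_L$.

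**Lemma 3.** *In $O(n)$ time we can compute a set $X$ of $N=\Theta(n^{1-1/(4d)})$ points, and a weighted set $H$ of at most $\sqrt n$ points, such that with probability at least $0.99$,*
$$\|F_X/N+F_H-F_\mu\|_\infty=O(1/\sqrt n).$$

### 3.2 Approximate Maximization

Now let $X$ consist of $N$ *light* points with weights $\pm1$, and let $H$ consist of $h$ points with arbitrary weights. We want the maximum of $F_X+F_H$ over a box $[t,u)=\prod_i[t_i,u_i)$, up to error $\gamma$. Adding dummy coordinates, assume $d=D\ge4$.

An *instance* has finite sets $Z_1,\dots,Z_d$, functions $g_i:Z_i\to\mathbb R$, and weighted points. It asks for
$$\max_{z\in\prod_iZ_i}\ \sum_ig_i(z_i)+\sum_{x\preceq z}w(x).$$
Initially $g_i=0$, and $Z_i$ consists of $t_i$ and the point coordinates in $[t_i,u_i)$. We always round points up to $\prod_iZ_i$, deleting those for which this is impossible.

A point is *active* in coordinate $i$ if $x_i>\min Z_i$. Each point will have a positive mass. The *potential* $\Psi$ has one term for each point and each pair of its active coordinates, equal to that point's mass. We use three operations, of which the first two are Chan's [Cha13].

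**Simplify.** Absorb each point with at most one active coordinate into some $g_i$. The coordinates of the other points break each $Z_i$ into runs, each such coordinate starting a run. Replace each run by its first element, carrying the maximum of $g_i$ over the run. The answer is unchanged, and the size is now linear in one plus the number of points.

**Cut.** For $i=1,\dots,d$ in turn, treat every current piece as follows. Let $a$ be the weighted median of $x_i$ over the terms whose pair contains $i$; if there are none, do nothing. Split $Z_i$ into the values below $a$ and the values at least $a$.

Such a term survives in the first part only if $x_i<a$, and in the second only if $x_i>a$. So in either part we may double these terms, for use in later medians, without exceeding the old total. At the end every surviving term has been doubled twice. Hence there are at most $2^d$ pieces, each of true potential at most $\Psi/4$.

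**Halve.** Apply Lemma 2 to the light points. Keep the part of smaller potential, and double its weights and masses. This does not increase $\Psi$.

Let $\beta$ be the power of two in $(\gamma/(2C),\gamma/C]$, for a large constant $C$. An instance has *height* $j\ge0$ if

- its light points have weight $\pm\beta2^{-j}$ and mass $\beta2^{-j}$,
- its other points have mass $\beta$, and
- $\Psi<\beta4^j$.

Once simplified, it has fewer than $8^j$ points. At height 0 it has none and is trivial. At height $j\ge1$ we cut it, then halve and simplify each piece, and recurse at height $j-1$.

This halving adds error $O(\beta2^{-j}j^{O(1)})$. The sum over all $j\ge1$ is $O(\beta)$, which is at most $\gamma$ for large $C$. No logarithm is lost, because the largest weights occur in the smallest instances.

To start, let $J\ge0$ be the least integer with $d^2(N+h\beta)<\beta4^J$. If $\beta2^{-J}\le1$, split the light points into copies of that absolute weight; there are fewer than $8^J$ copies. Otherwise halve repeatedly, keeping the part with fewer points, until that weight is reached. At weight $\beta2^{-j}$ with $j>J$ there are at most $N2^j/\beta<8^j$ points, so these errors belong to the same sum. Either way we obtain an instance of height $J$.

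Since $d\ge4$, the expected cost of the recursion is
$$\sum_{j=0}^J2^{d(J-j)}\,O\big(8^j(j+1)^{O(1)}\big)=O(2^{dJ}).$$

**Lemma 4.** *The maximum of $F_X+F_H$ over a box can be computed, with error always at most $\gamma$, in expected time $\tilde O(N+h)+O((1+h+N/\gamma)^{D/2})$.*

### 3.3 Optimal Time in 2, 3, and 4 Dimensions

Apply Lemma 3 to $\mu$ and $\nu$, with $n=O(\varepsilon^{-2})$ large enough for error $\varepsilon/4$ each. Subtract the sketches and multiply by $N$. Apply Lemma 4 to the result and to its negative, with $\gamma=\varepsilon N/2$.

Here $\tilde O(N+h)=O(n)$ and $h+N/\gamma=O(1/\varepsilon)$, so the expected time is $O(\varepsilon^{-D/2})$. If we abort at 100 times this bound, a run is accurate within $\varepsilon$ with probability at least $0.97$. We return the median of $O(\log(1/\delta))$ runs.

For the lower bound, let $\nu$ be a point mass at the origin. Let $\mu$ put mass $1/2\pm2\varepsilon$ at $(1,\dots,1)$ and the rest at the origin. An $\varepsilon$-estimate determines the sign, and telling these two coins apart is well known to require $\Omega(\varepsilon^{-2}\log(1/\delta))$ samples.

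**Theorem 5.** *Let $\mu,\nu$ be any distributions on $\mathbb R^d$, and let $\varepsilon,\delta\in(0,1/8]$. With probability at least $1-\delta$, we can compute $\hat v$ with $|\hat v-\mathsf{dKS}(\mu,\nu)|\le\varepsilon$ in time*
$$O\big((\varepsilon^{-2}+\varepsilon^{-d/2})\log(1/\delta)\big).$$
*For $d\le4$, the computational-statistical runtime of dKS is $\Theta(\varepsilon^{-2}\log(1/\delta))$.*

## 4 Stability of the Maximizing Rectangle

A *$\gamma$-near-maximizer* of a function is an argument whose value is within $\gamma$ of the maximum. If two ranges differ in about $K$ random points, the difference of their values fluctuates by about $\sqrt K$. This suggests that $\gamma$-near-maximizers differ in only about $\gamma^2$ points. A union bound over pairs is far too weak to prove this. It nevertheless holds for every finite set system, as we show in Appendix A.

**Theorem 6** (isolation). *Let $\Pi$ be a Poisson process on a space $\Omega$ with finite intensity measure $\lambda$, and let $\sigma:\Omega\to\{-1,1\}$ be measurable. For $S$ in a family of $M\ge2$ measurable sets, let $F(S)=\sum_{x\in\Pi\cap S}\sigma(x)$. For $\gamma\ge0$ and $K>0$, the probability that $F$ has two $\gamma$-near-maximizers $S,S'$ with $\lambda(S\triangle S')\ge K$ is*
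$$O\big((\gamma+\log M)\log^{3/2}M\,/\sqrt K\big).$$

We transfer this to independent iid samples $P\sim\mu$ and $Q\sim\nu$, each of size $n$. Put
$$F=F_P-F_Q,\qquad\lambda=n(\mu+\nu),\qquad\rho(z,z')=\lambda(R_z\triangle R_{z'}).$$

On each axis choose $O(1)$ breakpoints, starting at $-\infty$, so that each open gap has $(\mu+\nu)$-mass at most $1/(2d)$. They define $O(1)$ half-open *coarse boxes*. Refine them to a grid with $O(n)$ breakpoints per axis and gaps of mass at most $1/(dn)$.

Rounding $z$ down to this grid keeps it in its coarse box and moves it by at most 1 in $\rho$. By Lemma 1, it changes $F$ by $O(\log n)$. So it suffices to study the $(\gamma+O(\log n))$-near-maximizers among the $O(n^d)$ grid points of one coarse box $[a,b)$.

Let $U=\bigcup_j\{x\mid a_j<x_j<b_j\}$. The set $R_z\setminus U$ is the same for all $z\in[a,b)$, so only the sample points in $U$ matter. We use a standard Poissonization step (cf. [GMZ03]). Since $p=\mu(U)\le1/2$, Stirling's formula gives
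$$\frac{\Pr[\mathrm{Bin}(n,p)=i]}{\Pr[\mathrm{Poi}(np)=i]}=\frac{\Pr[\mathrm{Poi}(n-np)=n-i]}{\Pr[\mathrm{Poi}(n)=n]}=O(1),$$
and likewise for $\nu$. Given their numbers, the points in $U$ have the same law for iid samples as for Poisson processes of intensities $n\mu$ and $n\nu$. Hence any event about these points is at most $O(1)$ times likelier in the iid model. Applying Theorem 6 on $U\times\{-1,1\}$ gives the following.

**Corollary 7.** *Let $\mu,\nu$ be arbitrary, $\gamma\ge1$, and $\eta\in(0,1)$. With probability at least $1-\eta-O(n^{-2})$, the $\gamma$-near-maximizers of $F$ lie in $O(1)$ sets, each of $\rho$-diameter $O(\gamma^2\eta^{-2}\log^5n)$.*

## 5 Computing the Distance Exactly

We compute $F^*=\max_zF(z)$. Repeating with $P$ and $Q$ exchanged gives $n\cdot\mathsf{dKS}(P,Q)$ as the larger answer.

### 5.1 Cells of a Subsample

The *trace* of $z$ on a point set $A$ is $A\cap R_z$. An *$A$-cell* is an inclusion-maximal box $[t,u)$ on which the trace is constant. Cells may overlap. The *conflict region* of a box $[t,u)$ is $\{x\mid x\prec u\}\setminus R_t$. It consists of the points that lie in $R_z$ for some but not all $z$ in the box. For an $A$-cell it contains no point of $A$.

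Any box of constant trace extends to a cell. First lower $t$ to the coordinatewise maximum of the trace, or to $(-\infty,\dots,-\infty)$ if the trace is empty. Then, for $j=1,\dots,d$, raise $u_j$ to the least $p_j\ge u_j$ among the $p\in A$ with $p_i<u_i$ for all $i\ne j$. If there is no such point, raise it to $\infty$. With range trees on $A$ this takes polylogarithmic time.

Ranges that are close in $\rho$ can still be spread over many cells, for instance when the data lie near a decreasing surface. We need to bound how many.

A *tie-breaking* of $A$ is a copy of $A$ in which no two points share a coordinate, and all strict inequalities along each axis are preserved. For $m,\tau\ge1$, a subset of $[0,1)^d$ is *$(m,\tau)$-spread* if

- each box $B$ contains at most $\tau(1+m\operatorname{vol}B)$ of its points, and
- any two of its points differ by at least $2^{-\tau}$ in every coordinate.

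The following is proved in Appendix B.

**Lemma 8.** *Let $T_0\subseteq A$ and $s\ge1$. The number of $A$-cells whose trace $T$ satisfies $|T\triangle T_0|\le s$ is $O(s^{O(1)}(1+|A|)^{\lfloor d/2\rfloor})$. If $d\ge4$ and $A$ has an $(m,\tau)$-spread tie-breaking, the number is $O((s\tau)^{O(1)}m^{d/4})$.*

### 5.2 Branch and Bound

**Algorithm 1: exact-max$(P,Q)$**

1. Give each point of $P\cup Q$ an independent uniform priority in $[0,1]$. For each power of two $k$ with $1\le k\le n$, let $A_k$ contain the points of priority at most $1/k$, and build range trees on it.
2. Let $\mathcal L$ contain the single box $[-\infty,\infty)^d$.
3. For each such $k$, in decreasing order:
   - Cut each box of $\mathcal L$ at all coordinates of the points of $A_k$ in its conflict region. Extend each piece to an $A_k$-cell, and remove duplicates.
   - For each resulting cell $\Gamma=[t,u)$, compute $F(t)$ and list the data points in its conflict region. Apply Lemma 4 to them to obtain $\hat v(\Gamma)$ within $\sqrt k$ of $\max_\Gamma F$.
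   - Let $\mathcal L$ consist of the cells with $\hat v(\Gamma)\ge\max_{\Gamma'}\hat v(\Gamma')-2\sqrt k$.
4. Return the largest $F(t)$ over the cells $[t,u)\in\mathcal L$.

**Correctness.** Every estimate is at most $F^*+\sqrt k$. A cell containing a maximizer has estimate at least $F^*-\sqrt k$, so it survives. By induction, $\mathcal L$ always covers the maximizers. Since $A_1=P\cup Q$, the function $F$ is constant on each final cell, and the output is $F^*$.

The same inequalities show that every survivor of round $k$ has estimate at least $F^*-3\sqrt k$. It therefore contains a $4\sqrt k$-near-maximizer.

### 5.3 Near-Linear Time on Samples in 3 and 4 Dimensions

We bound the runtime with failure probability $\delta$, allowing a factor $\delta^{-O(1)}$. The expected runtime is polynomial on every input, so by Markov's inequality we may assume $\delta\ge1/n$ and that $n$ is large.

**Cost of one cell.** Apply Lemma 1 to $P$ and to $Q$, with priority as an extra coordinate. With probability $1-O(n^{-2})$, for all $k$ and all Boolean combinations $S$ of two boxes,
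$$|A_k\cap S|\le2\lambda(S)/k+O(\log n),\qquad\lambda(S)/k\le2|A_k\cap S|+O(\log n).\tag{1}$$
So the conflict region of an $A_k$-cell has $\lambda$-measure $O(k\log n)$. It contains $O(k\log n)$ data points and, for $k\ge2$, only $O(\log n)$ points of $A_{k/2}$. Also $|A_k|=O(\log n)$ in the first round.

Thus each box of $\mathcal L$ produces $O(\log^dn)$ cells. By Lemma 4, a cell in round $k$ costs expected time $k^{D/4}\log^{O(1)}n$.

**Number of survivors.** Apply Corollary 7 for each $k$, with $\gamma=4\sqrt k$ and $\eta=\delta/(C\log n)$. The $4\sqrt k$-near-maximizers lie in $O(1)$ sets of $\rho$-diameter $k\delta^{-2}\log^{O(1)}n$. By (1), the trace of each survivor differs from one of $O(1)$ subsets of $A_k$ in at most $s=\delta^{-2}\log^{O(1)}n$ points. Since $|A_k|=O(n/k+\log n)$, Lemma 8 bounds the number of survivors by
$$(n/k)^{\lfloor d/2\rfloor}(\delta^{-1}\log n)^{O(1)}.\tag{2}$$

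**Smooth distributions.** Now let $d\ge4$, and let $\mu,\nu$ be $\Lambda$-smooth with $\Lambda\le n$. Averaging the marginals of their two product measures gives a product measure $\pi=\prod_j\pi_j$ with $\mu,\nu\le2^d\Lambda\pi$.

For the analysis only, replace each data coordinate $x_j$ by an independent uniform number between $\pi_j((-\infty,x_j))$ and $\pi_j((-\infty,x_j])$. This transformation sends $\pi$ to the uniform measure on the unit cube. So it sends $\mu$ and $\nu$ to densities bounded by $2^d\Lambda$, and it is almost surely a tie-breaking.

The chance that two transformed points are within $2^{-\tau}$ in some coordinate is $O(n^2\Lambda2^{-\tau})$. Together with Lemma 1, this shows that with probability $1-O(n^{-2})$ every transformed $A_k$ is $(\Lambda n/k,O(\log n))$-spread. Lemma 8 now bounds the number of survivors by
$$(\Lambda n/k)^{d/4}(\delta^{-1}\log n)^{O(1)}.\tag{3}$$

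**Total.** The events above concern only the data and the priorities. So (2) and (3) hold whatever random choices Lemma 4 makes. Multiply them by the cost of a cell, and note that $D/4\le\lfloor d/2\rfloor$. Summing over the $O(\log n)$ rounds and applying Markov's inequality proves our main result on exact computation.

**Theorem 9.** *There is a randomized algorithm that returns $\mathsf{dKS}(P,Q)$ exactly for all $P,Q\subset\mathbb R^d$ of size $n$. Suppose $P\sim\mu$ and $Q\sim\nu$ are independent iid samples. For each $\delta\in(0,1)$, with probability at least $1-\delta$ its runtime is*

1. *$n^{\lfloor d/2\rfloor}(\delta^{-1}\log n)^{O(1)}$, for arbitrary $\mu,\nu$;*
2. *$(\Lambda n)^{d/4}(\delta^{-1}\log n)^{O(1)}$, if $d\ge4$ and $\mu,\nu$ are $\Lambda$-smooth with $\Lambda\le n$.*

**Corollary 10.** *For any constant $c>0$, with probability at least $1-\log^{-c}n$, the exact distance between iid samples is computed in $\tilde O(n)$ time. This holds for all distributions on $\mathbb R^3$ and all $O(1)$-smooth distributions on $\mathbb R^4$.*

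### 5.4 Hardness of Further Improvement

The evidence in [JNP25] against near-linear time for $d>4$ assumes the Max-Weight $k$-Clique hypothesis. Alman and Vassilevska Williams [AV26] have since refuted that hypothesis. A more modest barrier remains, which we obtain by smoothing Chan's reduction from unweighted cliques [Cha10].

Take a graph on $V$ vertices and split $[1/2,1]$ into $V$ equal intervals. Let $\theta_a$ be the tent function on interval $a$, with slopes $\pm1$ and height $1/(4V)$. On $[0,1]^d$ define
$$W(z)=\sum_{i<j}\ \sum_{(a,b)\text{ adjacent}}\theta_a(z_i)\,\theta_b(z_j)\prod_{l\ne i,j}\min\{2z_l,1\}.$$
This vanishes when some $z_l=0$, and at $(1,\dots,1)$. Its mixed derivative $w=\partial_1\cdots\partial_dW$ satisfies $|w|\le C=d^22^d$.

Let $\nu$ be uniform and let $\mu$ have density $1+w/C$. Both are 2-smooth, rejection sampling draws from $\mu$ in expected $O(1)$ time, and $F_\mu-F_\nu=W/C\ge0$.

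The maximum of $16V^2W$ is $\binom d2$ if the graph has a $d$-clique, and at most $\binom d2-1$ otherwise. So an estimate with $\varepsilon=\Theta(V^{-2})$ detects a clique. By the sample complexity bound of [JNP25], so does the exact statistic of $n=O(V^4)$ samples.

**Theorem 11.** *Let $d\ge5$ and $0<\alpha\le1/4$. Suppose that for 2-smooth distributions, with probability $0.9$, one can estimate dKS within $\varepsilon$ in $O(\varepsilon^{-d/2+2\alpha})$ time, or compute the exact sample statistic in $O(n^{d/4-\alpha})$ time. Then one call to that algorithm detects $d$-cliques, with bounded error, in $O(V^{d-4\alpha})$ time.*

Algebraic clique algorithms do beat $V^d$, so this is not a lower bound for general algorithms. It shows that a better exponent requires a method that beats exhaustive search for cliques.

## 6 Application to Two-Sample Testing in All Dimensions

The near-linear-time tests of [JNP25] stop at $d=4$. A test needs only a constant-factor approximation, and Lemma 3 leaves enough time to find one in any fixed dimension. We use the multi-level ranges of Bentley and Maurer [BM80].

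Set $q=8d^2$ and $\varepsilon'=\varepsilon/((2q)^d+2)$. With $n=O(\varepsilon^{-2})$, Lemma 3 gives a weighted set $Y$ of $O(n^{1-1/(4d)})$ points such that $\|F_Y-(F_\mu-F_\nu)\|_\infty\le\varepsilon'$ with probability $0.98$.

Replace coordinates by ranks, giving equal values equal ranks, and let $b=\lceil n^{1/q}\rceil$. Call $[ab^{i+1},ab^{i+1}+cb^i)$ a *canonical* interval, for integers $a\ge0$, $0\le i<q$, and $1\le c<b$. Every prefix of the ranks is a disjoint union of at most $q$ canonical intervals, and every rank lies in at most $qb$ of them.

Let $M$ be the largest absolute weight of a product of canonical intervals. It can be found in $\tilde O(|Y|b^d)=\tilde O(n^{1-1/(8d)})$ time. Inclusion-exclusion and the prefix decomposition give
$$2^{-d}M\le\|F_Y\|_\infty\le q^dM.$$

Reject when $M>2^d\varepsilon'$. If the sketch is accurate, this accepts when $\mu=\nu$ and rejects when $\mathsf{dKS}(\mu,\nu)\ge\varepsilon$. We take the majority of $O(\log(1/\delta))$ runs.

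**Theorem 12.** *For every constant $d$ and $\varepsilon,\delta\in(0,1/8]$, there is a test that runs in $O(\varepsilon^{-2}\log(1/\delta))$ time. It rejects with probability at most $\delta$ if $\mu=\nu$, and at least $1-\delta$ if $\mathsf{dKS}(\mu,\nu)\ge\varepsilon$.*

## 7 Discussion on Open Directions

For $d\le4$, the cost of estimating dKS is now determined up to a constant factor. For $d\ge5$ we have removed the logarithms but not lowered the exponent of $1/\varepsilon$.

Two questions remain for exact computation. We do not know whether near-linear time is possible in $\mathbb R^4$ without smoothness, which we use only to count cells. We also do not know whether the factor $\delta^{-O(1)}$ in Theorem 9 can be made polylogarithmic. Finally, our constants grow quickly with $d$, and we have not implemented the algorithms.

## Appendix A: Isolation for Set Systems

We work in the setting of Theorem 6, with $\ell=\ln(2M)$ and $\rho(S,S')=\lambda(S\triangle S')$. For fixed real offsets $a(S)$, define the Gibbs distribution $p(S)\propto e^{F(S)+a(S)}$. Let $\langle\cdot\rangle$ denote the average over independent $S,S'\sim p$.

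**Lemma 13.** *For all offsets and all $r>0$, we have $\mathsf E\langle\min\{1,\rho(S,S')/r\}\rangle=O(\ell/\sqrt r)$.*

*Proof.* We may assume $r\ge1$. Fix a map $c$ from the family to itself with $\rho(S,c(S))\le3r\ell$ for all $S$. Put
$$f_S=\mathbf 1_S-\mathbf 1_{c(S)},\qquad G_S=\sum_{x\in\Pi}\sigma(x)f_S(x)-\int\sigma f_S\,d\lambda.$$
For $0<\theta\le1$,
$$\ln\mathsf Ee^{\theta G_S}=\int(e^{\theta\sigma f_S}-1-\theta\sigma f_S)\,d\lambda\le3r\ell\theta^2.$$
Taking $\theta=1/\sqrt r$ gives
$$\mathsf E\langle G_S\rangle\le\mathsf E\max_SG_S\le\ell/\theta+3r\ell\theta=4\ell\sqrt r.\tag{4}$$

For a lower bound, let $p^x$ be the Gibbs distribution after adding the point $x$ to $\Pi$, and let $b_x=\langle\mathbf 1_S(x)\rangle\in[0,1]$. Direct calculation gives
$$\sigma(x)\big(p^x(S)-p(S)\big)=\kappa_x\,p(S)\big(\mathbf 1_S(x)-b_x\big),\qquad\kappa_x=\frac{\sigma(x)(e^{\sigma(x)}-1)}{1+(e^{\sigma(x)}-1)b_x}\ge\frac12.$$
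The Mecke equation [LP17, Theorem 4.1] states that $\mathsf E\sum_{x\in\Pi}g(x,\Pi)=\int\mathsf E\,g(x,\Pi+\delta_x)\,d\lambda(x)$ for bounded measurable $g$. Hence
$$\mathsf E\langle G_S\rangle=\mathsf E\int\sum_S\sigma(x)f_S(x)\big(p^x(S)-p(S)\big)\,d\lambda=\mathsf E\int\kappa_x\big\langle f_S(x)\,(\mathbf 1_S(x)-\mathbf 1_{S'}(x))\big\rangle\,d\lambda.$$

The product inside the brackets is never negative. Indeed, both factors are at least 0 when $x\in S$, and at most 0 otherwise. So we may discard all pairs with $c(S)\ne c(S')$. When $c(S)=c(S')$, the products for $(S,S')$ and $(S',S)$ add up to $\mathbf 1_{S\triangle S'}(x)$. With (4), this yields
$$\mathsf E\big\langle\rho(S,S')\,\mathbf 1[c(S)=c(S')]\big\rangle\le16\ell\sqrt r.\tag{5}$$

Now choose $c$ at random, independently of $\Pi$. Draw a Poisson process of intensity $\lambda/r$, group the sets that contain the same points of it, and map each group to one of its members. A pair falls in the same group with probability $e^{-\rho/r}$. So the chance that some group has diameter above $3r\ell$ is at most $M^2e^{-3\ell}\le1/8$. In that case use the identity map instead.

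Each pair with $\rho\le r$ has $c(S)=c(S')$ with probability at least $1/e-1/8>1/5$. Averaging (5) gives $\mathsf E\langle\rho\,\mathbf 1[\rho\le r]\rangle\le80\ell\sqrt r$ for every $r\ge1$. Finally,
$$\min\{1,\rho/r\}\le\sum_{i\ge0}\frac{\rho\,\mathbf 1[\rho\le2^{i+1}r]}{2^ir},$$
and taking expectations gives a geometric series with sum $O(\ell/\sqrt r)$. ∎

A near-maximizer may have very small Gibbs probability, so Lemma 13 does not yet control it. We expose it by tilting the distribution with a random offset.

*Proof of Theorem 6.* Independently of $\Pi$, draw a centered Gaussian vector $W$ with covariance $\lambda(S\cap S')$, and an independent uniform angle $\theta$. Put $\psi(S)=\cos(W(S)/\sqrt K+\theta)$. The variance of $W(S)-W(S')$ is $\rho(S,S')$. So by a union bound, except with probability $M^2e^{-10\ell}\le2^{-10}$,
$$(\psi(S)-\psi(S'))^2\le\min\{4,\ 20\ell\,\rho(S,S')/K\}\quad\text{for all }S,S'.\tag{6}$$
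If (6) fails, reset $\psi$ to zero.

Consider a fixed pair with $\rho\ge K$. Before the reset, $\mathsf E(\psi(S)-\psi(S'))^2=1-e^{-\rho/(2K)}>0.39$, and this square is at most 4. So after the reset,
$$\Pr\big[|\psi(S)-\psi(S')|\ge1/2\big]\ge(0.39-0.25)/4-2^{-10}>1/30.\tag{7}$$

Let $\Phi(t)=\ln\sum_Se^{F(S)+t\psi(S)}$. Then $\Phi''(t)=\frac12\langle(\psi(S)-\psi(S'))^2\rangle$, where the offsets are $t\psi$. Condition on $\psi$, and apply (6) and Lemma 13 with $r=K/(5\ell)$. This gives $\mathsf E\Phi''(t)=O(\ell^{3/2}/\sqrt K)$ uniformly in $t$. Therefore the nonnegative variable $\Xi=\Phi(t)+\Phi(-t)-2\Phi(0)$ satisfies
$$\mathsf E\,\Xi=O(t^2\ell^{3/2}/\sqrt K).$$

Take $t=8(\gamma+\ell)$. Suppose $\Pi$ has two $\gamma$-near-maximizers with $\rho\ge K$, and fix such a pair. By (7), with probability at least $1/30$ over $\psi$ they can be named so that $\psi(S)\ge\psi(S')+1/2$. Writing $F^*=\max F$, we have
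$$\Phi(t)\ge F^*-\gamma+t\psi(S),\qquad\Phi(-t)\ge F^*-\gamma-t\psi(S'),\qquad\Phi(0)\le F^*+\ell.$$
Then $\Xi\ge t/2-2(\gamma+\ell)=t/4$. So the probability that such a pair exists is at most $120\,\mathsf E\Xi/t=O(t\ell^{3/2}/\sqrt K)$. ∎

## Appendix B: Counting Nearby Cells

*Proof of Lemma 8.* We may take $s$ to be an integer.

**Removing ties.** Let $A'$ be a tie-breaking of $A$. Let $\phi_j(z_j)$ be the largest new $j$th coordinate of a point whose old one is at most $z_j$, or $-\infty$ if there is none. The map $\phi=(\phi_1,\dots,\phi_d)$ preserves traces and commutes with $\vee$.

The image of an $A$-cell has a least and a greatest element, with the same trace, so it lies in an $A'$-cell. Suppose two $A$-cells map into the same $A'$-cell. They have the same trace, so they have the form $[t,u)$ and $[t,u')$. Since $\phi$ commutes with $\vee$, the trace is constant on $[t,u\vee u')$, and maximality gives $u=u'$. We may therefore replace $A$ by $A'$.

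**From cells to small traces.** For a cell $[t,u)$, the set $T^+=\{x\in A\mid x\preceq u\}$ is a trace with at most $d$ more points than that of the cell. By maximality, each finite $u_j$ equals $\max_{x\in T^+}x_j$. So $T^+$ and the set $\{j\mid u_j=\infty\}$ determine the cell. At the cost of a factor $2^d$, and of replacing $s$ by $s+d$, it suffices to count traces $T=A\cap R_z$ with $|T\triangle T_0|\le s$.

The set $T\cap T_0$ is determined by the $d$ numbers $|\{x\in T_0\mid x_j>z_j\}|$, each at most $s$. The set $T\setminus T_0$ is a trace of $A\setminus T_0$ of size at most $s$. Subsets of spread sets are spread. So, losing a factor $(s+1)^d$ and renaming $A\setminus T_0$ as $A$, it suffices to count the nonempty traces of size at most $s$.

**Frames.** A point *leads* coordinate $j$ in a set if it has the largest $j$th coordinate there. A *frame* is a nonempty $Y\subseteq A$ in which every point leads some coordinate, and for which $|A\cap R_{\vee Y}|\le s$. Each trace being counted is determined by the frame formed by its leaders.

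If $p\in Y$ leads only coordinate $j$, then $Y'=Y\setminus\{p\}$ is a frame. Moreover, $p$ is among the $s$ lowest, in coordinate $j$, of the points that are at most $\vee Y'$ in all other coordinates. Hence, losing a factor $O(s^d)$, it suffices to count frames in which every point leads at least two coordinates. Such a frame has at most $\lfloor d/2\rfloor$ points, which proves the first bound.

**Spread sets.** There are at most $|A|\le2\tau m\le2\tau m^{d/4}$ one-point frames. Consider a frame $Y=\{p^1,\dots,p^r\}$ with $r\ge2$. Let $J_i$ be the set of coordinates led by $p^i$, and let $q_i=|J_i|\ge2$. Let $K_i\supseteq J_i$ be the set of coordinates in which $p^i$ is first or second. Each coordinate belongs to exactly two of the $K_i$.

Let $I_j$ be the smallest half-open dyadic interval containing the two largest $j$th coordinates of $Y$. Its midpoint $c_j$ separates them, and its length is at least $2^{-\tau}$. Fix $r$, the sets $J_i,K_i$, and the lengths $|I_j|$. There are $O(\tau^d)$ ways to do so. Put $v_i=\prod_{j\in K_i}|I_j|$.

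For given intervals $I_1,\dots,I_d$, the point $p^i$ lies in the box
$$B_i=\{x\in[0,1)^d\mid x_j\in I_j\text{ for }j\in K_i,\ \ x_j<c_j\text{ for }j\notin J_i\}.$$
Any point of $B_i$ that is at most $p^i$ in the coordinates of $J_i$ lies in $R_{\vee Y}$. So $A$ has at most $s$ such points.

Cut each $I_j$ with $j\in J_i$ into $g=\lceil(1+mv_i)^{1/q_i}\rceil$ equal parts. This divides $B_i$ into $g^{q_i}$ boxes of volume at most $1/m$, each holding at most $2\tau$ points. These boxes form at most $q_ig^{q_i-1}$ diagonals in direction $(1,\dots,1)$. The point $p^i$ must lie in one of the first $s$ nonempty boxes of its diagonal. So the number of choices for $p^i$ is at most
$$a_i=Cs\tau(1+mv_i)^{1-1/q_i}\cdot\mathbf 1\big[\text{some }x\in A\text{ has }x_j\in I_j\text{ for all }j\in K_i\big].$$

The function $a_i$ depends only on $(I_j)_{j\in K_i}$. It is nonzero for at most $\min\{|A|,1/v_i\}$ values of these variables. Since $q_i\ge2$, summing over them gives
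$$\|a_i\|_2^2\le(Cs\tau)^2(1+m)^{1-2/q_i}(|A|+m)=O\big(s^2\tau^3m^{2-2/q_i}\big).$$

When each variable occurs in exactly two of the nonnegative functions $a_i$, we have $\sum_{I_1,\dots,I_d}\prod_ia_i\le\prod_i\|a_i\|_2$. This is a case of Finner's inequality [Fin92], and it follows by applying Cauchy-Schwarz to one variable at a time. So the number of frames is
$$O\big((s\tau)^{O(1)}\,m^{\sum_i(1-1/q_i)}\big).$$
Finally, $1-1/q\le q/4$ for every $q>0$, and $\sum_iq_i=d$. The exponent of $m$ is therefore at most $d/4$. ∎
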